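# Optimal Dimension of Internal Schemes and the Complexity of Scalar Control Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear evolution equations in a Hilbert space, starting from zero and driven by one bounded scalar control, with discounted, bounded, Lipschitz running costs. Let $n(\varepsilon)$ be the least dimension of an internal scheme whose value is $\varepsilon$–accurate for all such costs, with no stability or consistency imposed. Let $Q(\varepsilon)$ be the least number of evaluations of the cost with which a randomized algorithm reaches this accuracy. If the discount exceeds the growth rate of the semigroup, we prove that for each single system $\ln Q$ and $n$ agree up to powers of $\ln(1/\varepsilon)$ in their size and argument, and that both are $O(\varepsilon^{-2})$. The wave equation, with an actuator depending on $\varepsilon$, attains this order. We also find the worst–case order of $\ln Q$ for smaller discounts. For nonpositive self–adjoint generators with a regular spectral measure we obtain the exact asymptotics of $n$ and $\ln Q$, of order $\ln^2(1/\varepsilon)$ and $\ln^3(1/\varepsilon)$.

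**Key words:** optimal control, internal approximation, lower bounds, information complexity, rational approximation

**AMS Subject Classifications:** 49M25, 65J10, 65Y20, 41A20

## 1 Introduction

A standard way to compute optimal controls for an equation

$$y'(t)=Ay(t)+bu(t),\qquad y(0)=0,\qquad |u(t)|\le1\tag{1.1}$$

in a Hilbert space $H$ is to replace it by a system

$$y_n'(t)=A_ny_n(t)+b_nu(t),\qquad y_n(0)=0\tag{1.1$_n$}$$

in a subspace $H_n\subset H$ of finite dimension. For Lipschitz costs, not necessarily convex, this procedure was analysed by Ferretti [7]. He proved that with finitely many controls every stable and consistent scheme yields convergent value functions. His explicit rates need smoothness of the optimal controls; for the wave equation in $D$ space dimensions the rate is $n^{-1/D}$. He also observed that a Dynamic Programming mesh in $H_n$ has size exponential in a power of $1/\varepsilon$, and suggested methods based on the Maximum Principle as a way out.

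Later work extends the convergence theory to nonlinear equations [3], and lowers the dimension by choosing $H_n$ from computed trajectories (see [8], [1]). For linear systems, the best subspaces are related to Hankel singular values [15], which decay rapidly for analytic semigroups [12]. Lower bounds for the complexity of Dynamic Programming go back to [4], and the value at a single state is treated in [16]. These bounds concern classes of problems of given finite dimension. They do not tell how hard a given equation (1.1) is.

We ask how small the dimension $n(\varepsilon)$ of an $\varepsilon$–accurate scheme can be, and whether any method avoids the exponential cost. Write $Q(\varepsilon)$ for the necessary number of evaluations of the running cost, $\lambda$ for the discount, $\lambda'$ for the growth rate of the semigroup, and $L=\ln(1/\varepsilon)$. Our main result is that for *every* system (1.1) with $\lambda'<\lambda$,

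$$\frac{n(L^5\varepsilon)}{CL^3}-L\ \le\ \ln Q(\varepsilon)\ \le\ CL\,\big(n(\varepsilon/C)+1\big).\tag{1.2}$$

Thus, up to logarithms in the exponent and in the accuracy, no method needs fewer evaluations than a mesh on the best subspace. This includes methods based on the Maximum Principle.

We then determine the size of these quantities. For $\lambda'<\lambda$, the best rate valid for all systems is exactly $n^{-1/2}$, with no regularity of $b$ or of the optimal controls. The three regimes in the error estimate of [7] reappear as the exact worst–case orders of $\ln Q$. For the heat equation, on the other hand, $Q$ is only quasi–polynomial, and we find the constant in its exponent.

Several tools are borrowed. Hiding a small well in the cost is the classical argument of global optimization [10], [11]. The rational approximants of section 3 follow the method of pseudoanalytic extension [6] (see [13] for related results), and section 4 uses an orthogonal greedy algorithm [5]. The upper bound in section 5 uses Zolotarev–type products [2] with tapered nodes [14]. The main new difficulty is that a running cost forces us to hide a whole trajectory, which may oscillate arbitrarily fast.

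Section 2 contains the definitions and three lemmas. Section 3 proves (1.2), section 4 treats the worst case and section 5 the parabolic case. Examples and limitations are collected in section 6.

## 2 The Control Problem and Its Complexity

Let $H$ be a separable real Hilbert space, complexified when necessary. Our hypotheses are:

$$A\text{ generates a }C_0\text{ semigroup with }\|T(t)\|\le Ke^{\lambda't},\quad\lambda'\ge0;\tag{h1a}$$

$$\|b\|\le1,\qquad\lambda>0.\tag{h1b}$$

Controls are measurable functions with values in $[-1,1]$, and $y(t,u)$ is the mild solution of (1.1). Let $\mathcal G$ be the set of functions $g:H\times[-1,1]\to R$ such that

$$|g|\le1,\qquad|g(y_1,u_1)-g(y_2,u_2)|\le\|y_1-y_2\|+|u_1-u_2|.$$

This is the class of [7], normalized. We put

$$J_g(u)=\int_0^\infty e^{-\lambda t}g(y(t,u),u(t))\,dt,\qquad v_g=\inf_uJ_g(u).$$

A *scheme* consists of a subspace $H_n$, a linear map $A_n:H_n\to H_n$ and a vector $b_n\in H_n$. Its value $v_{g,n}$ is defined in the same way from $(1.1_n)$. We denote by $n(\varepsilon)$ the least dimension of a scheme such that $|v_g-v_{g,n}|\le\varepsilon$ for all $g\in\mathcal G$.

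An *algorithm* knows $A$, $b$ and $\lambda$, and learns about $g$ by queries, chosen adaptively and possibly at random. A query at a point returns the germ of $g$ there, hence also any derivatives. For every $g\in\mathcal G$ the algorithm must output, with probability at least $2/3$, a number within $\varepsilon$ of $v_g$. We denote by $Q(\varepsilon)\ge1$ the least number of queries which suffices. All our results also hold if the required output is a control $u$ with $J_g(u)\le v_g+\varepsilon$. The upper bounds use only values of $g$ at predetermined points.

Throughout, $\varepsilon$ is small and $L=\ln(1/\varepsilon)$. In sections 2–4 the positive constants $c$, $C$ and the smallness of $\varepsilon$ depend only on $K,\lambda,\lambda'$.

For $E\subset H$ define

$$\Delta(E)=\sup_u\int_0^\infty e^{-\lambda t}\min[1,\operatorname{dist}(y(t,u),E)]\,dt .$$

For the cost $g=-\min[1,\operatorname{dist}(y,H_n)]$ we have $v_{g,n}=0$ and $v_g=-\Delta(H_n)$. Hence every scheme satisfies

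$$\Delta(H_n)\le\sup_{g\in\mathcal G}|v_g-v_{g,n}|.\tag{2.1}$$

**Lemma 2.1** *If $\mathcal N\subset H$ is finite and $\Delta(\mathcal N)\le\varepsilon$, then $Q(7\varepsilon)\le C|\mathcal N|/\varepsilon$.*

**Proof:** Evaluate $g$ on the product of $\mathcal N$ with a $\lambda\varepsilon/2$–net of $[-1,1]$, and choose $\tilde g\in\mathcal G$ with the same values there. Then $|g-\tilde g|\le2\min[1,\operatorname{dist}(y,\mathcal N)]+\lambda\varepsilon$, so $|J_g-J_{\tilde g}|\le3\varepsilon$ for all controls. Output $v_{\tilde g}$, or an $\varepsilon$–optimal control for $\tilde g$. ■

**Lemma 2.2** *Let $I\subset[0,+\infty[$ be compact, and let $r:I\to\,]0,1]$ be continuous with $\int_Ie^{-\lambda t}r(t)dt\ge3\varepsilon$. Suppose that a random control $u$ satisfies, for every $\zeta\in H$,*

$$\mathbb P\big(\|y(t,u)-\zeta\|\le r(t)\text{ for some }t\in I\big)\le\delta .$$

*Then $\ln Q(\varepsilon)\ge\ln(1/\delta)-L-C$.*

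**Proof:** The cost

$$g_u(y)=-\max_{t\in I}\big(r(t)-\|y-y(t,u)\|\big)_+$$

belongs to $\mathcal G$, and $v_{g_u}\le J_{g_u}(u)\le-3\varepsilon$. It vanishes near any given point with probability at least $1-\delta$. Run an algorithm with $Q$ queries on the costs $0$ and $g_u$, using the same random seed, independent of $u$. The two outputs coincide except with probability at most $Q\delta$.

If the output is a value, it must be at least $-\varepsilon$ in the first run and at most $-2\varepsilon$ in the second, each with probability at least $2/3$. Hence $Q\delta\ge1/3$.

If the output is a control, the first output $\hat u$ is independent of $u$, so $\mathbb E|J_{g_u}(\hat u)|\le\delta/\lambda$. Success for $g_u$ requires a cost at most $-2\varepsilon$, hence $Q\delta+\delta/(2\lambda\varepsilon)\ge2/3$.

In both cases $1/\delta\le CQ/\varepsilon$. ■

When $\lambda'<\lambda$ we will use the notation

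$$\mu=\frac{\lambda+\lambda'}2,\quad\kappa=\frac{\lambda-\lambda'}2,\quad S(t)=e^{-\mu t}T(t),\quad R(s)=(s+\mu-A)^{-1},$$

so that $\|S(t)\|\le Ke^{-\kappa t}$.

**Lemma 2.3** *Let $\lambda'<\lambda$. Let $F=P/p$, where $p$ is a scalar polynomial of degree $d$ with zeros in $\operatorname{Re}s<0$, and $P$ is a vector–valued polynomial of lower degree. If $\|R(s)b-F(s)\|\le\eta$ on the imaginary axis, then $n(C\eta)\le2d$. If $p$ is real, then $n(C\eta)\le d$.*

**Proof:** Replacing $F(s)$ by $\frac12(F(s)+\overline{F(\bar s)})$, we may assume that $p$ and $P$ are real. This at most doubles $d$, and leaves it unchanged if $p$ was real. We may also assume $\dim H\ge d$, since otherwise (1.1) itself is the required scheme.

With the companion matrix $M_p$ of $p$ we can write $F(s)=\Gamma(s-M_p)^{-1}e$, where $e\in R^d$ and $\Gamma:R^d\to H$ is linear. A small perturbation makes $\Gamma$ injective and keeps the error below $2\eta$. Take $H_n=\Gamma R^d$, $A_n=\Gamma(M_p+\mu)\Gamma^{-1}$ and $b_n=\Gamma e$. Plancherel's theorem gives

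$$\int_0^\infty e^{-2\mu t}\|y-y_n\|^2dt\le4\eta^2\int_0^\infty e^{-2\mu t}u^2dt\le C\eta^2 .$$

Since $\mu<\lambda$, it follows that $\int_0^\infty e^{-\lambda t}\|y-y_n\|dt\le C\eta$ for every control. ■

## 3 The Case of a Fixed System

**Theorem 3.1** *Assume (h1) and $\lambda'<\lambda$. Then (1.2) holds.*

We will compare both $n$ and $Q$ with the number of separated frequencies to which the system responds. For $z=\sigma+i\omega$ with $\sigma>0$, put $\Phi(z)=\sigma R(z)$. Then

$$\Phi(z)^j=\int_0^\infty\chi_j(t)e^{-i\omega t}S(t)\,dt,\qquad\chi_j(t)=\frac{\sigma^jt^{j-1}e^{-\sigma t}}{(j-1)!},\tag{3.1}$$

where $\chi_j$ is a probability density bounded by $\sigma$. In particular $\|\Phi(z)^j\|\le K(\sigma/(\sigma+\kappa))^j$.

**Lemma 3.2** *Let $z=\sigma+i\omega$, $z'=\sigma'+i\omega'$ and $j\ge1$. Then:*

$$\|\Phi(z)^jx\|\le K\big(1+|\omega-\omega'|/\sigma'\big)^j\|\Phi(z')^jx\|\quad\text{if }\sigma\le\sigma';\tag{3.2}$$

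$$\|\Phi(z)^j\Phi(z')^j\|\le K2^{-j}\quad\text{if }\sigma=\sigma',\ |\omega-\omega'|\ge4\sigma;\tag{3.3}$$

$$\frac1\sigma\int_R\|\Phi(\sigma+i\omega)^jx\|^2d\omega+\sum_l\|\Phi(\sigma+i\omega_l)^jx\|^2\le C\|x\|^2\tag{3.4}$$

*if the $\omega_l$ are $\sigma$–separated.*

**Proof:** A product of operators $\int S(t)\,d\pi_i(t)$ has the same form, with the convolution of the measures $\pi_i$. Its norm is therefore at most $K$ times the product of their total variations. The resolvent identity gives

$$\Phi(z)=\Big[\frac\sigma{\sigma'}+\frac{z'-z}{\sigma'}\Phi(z)\Big]\Phi(z').$$

For $\sigma\le\sigma'$ the bracket has total variation at most $1+|\omega-\omega'|/\sigma'$, whence (3.2). For $\sigma=\sigma'$ we have $\Phi(z)\Phi(z')=\frac{\sigma}{z'-z}(\Phi(z)-\Phi(z'))$, whence (3.3).

In (3.4) it suffices to take $j=1$. The integral is then bounded by Plancherel's theorem, and the sum is bounded by a multiple of the first term because of (3.2). ■

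Fix $m=\lceil9L\rceil$, so that $2^{-m}\le\varepsilon^6$, and put $M=3m$. Let $N=N(\varepsilon)$ be the largest integer for which there exist $\sigma\ge m$ and frequencies $\omega_0=0,\omega_1,\dots,\omega_N$ with

$$\omega_l-\omega_{l-1}\ge4\sigma,\qquad\|\Phi(\sigma+i\omega_l)^Mb\|\ge\sigma\varepsilon\qquad(1\le l\le N).\tag{3.5}$$

By (3.4), $N\le C\varepsilon^{-2}$. Moreover $\sigma\le K/\varepsilon$ if $N\ge1$.

**Proposition 3.3** *We have $n(CL^4\varepsilon)\le CL^3(N+1)$.*

**Proof:** Let $\operatorname{Re}s=0$. From (3.1) and Fubini's theorem,

$$R(s)=(M-1)\int_0^\infty t^{M-2}R(s+t)^Mdt.$$

Put $t=\sigma+\sigma/M$, and express $R(s+t)^Mb$ by Cauchy's formula for the Hardy space of the half plane $\operatorname{Re}z>\sigma$. We obtain

$$R(s)b=c_M\int_0^\infty\int_R\frac{\Phi(\sigma+i\omega)^Mb}{s+\sigma/M-i\omega}\,d\omega\,\frac{d\sigma}{\sigma^2},\qquad0<c_M\le M.\tag{3.6}$$

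By (3.4) and the Cauchy–Schwarz inequality, the inner integral of the norm of the integrand is at most $C\sqrt M(\sigma/(\sigma+\kappa))^{M-1}$. Hence (3.6) converges absolutely, with the bound $CM^{3/2}$. The ranges $\sigma\le\kappa$ and $\sigma\ge1/\varepsilon$ contribute at most $CM^{3/2}\varepsilon$.

Cover the remaining range by $O(L)$ layers $\sigma_j\le\sigma\le2\sigma_j$, where $\sigma_j=\kappa2^j$. Cut each layer into rectangles of length $\sigma_j/M$ in $\omega$. Put $\eta=K\varepsilon\max[2,m/\kappa]$, and call a rectangle *heavy* if $\|\Phi(\sigma+i\omega)^Mb\|>\sigma\eta$ at one of its points.

Consider first the rectangles which are not heavy. Their part of the inner integral with $|\omega-\operatorname{Im}s|\le\varepsilon^{-2}$ is at most $C\sigma\eta L$, and the rest is at most $C\sqrt\sigma\,\varepsilon$ by (3.4). Their total contribution to (3.6) is therefore at most $CM\eta L^2\le CL^4\varepsilon$.

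Next we count the heavy rectangles. Put $\sigma_j'=\max[2\sigma_j,m]$. By (3.2), a heavy rectangle of layer $j$ contains a frequency $\omega$ with $\|\Phi(\sigma_j'+i\omega)^Mb\|\ge\sigma_j'\varepsilon$. The set of such frequencies is symmetric, since the system is real. By the maximality of $N$, it is covered by $2N+1$ intervals of length $8\sigma_j'$. So the number of heavy rectangles is at most

$$C(N+1)M\sum_j\sigma_j'/\sigma_j\le C(N+1)L^2 .$$

On one rectangle, the pole $w=-\sigma/M+i\omega$ ranges over a square whose side equals its distance from the imaginary axis. If $w_0$ is the centre of the square, then $|w-w_0|\le\frac12|s-w_0|$. We may thus replace $1/(s-w)$ by

$$\sum_{k<m}\frac{(w-w_0)^k}{(s-w_0)^{k+1}}$$

with relative error at most $2^{-m}$. Doing so on each heavy rectangle, and discarding the rest of (3.6), we get a rational function of degree at most $C(N+1)L^3$ with error at most $CL^4\varepsilon$. Lemma 2.3 completes the proof. ■

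For the lower bound we excite the frequencies (3.5) with random amplitudes. The corresponding phases may rotate arbitrarily fast, so we use only the moduli, which vary slowly.

**Proposition 3.4** *We have $\ln Q(c\varepsilon/\sqrt L)\ge N-CL$.*

**Proof:** Let $N\ge1$, take $\sigma$ and $\omega_l$ as in (3.5), and put

$$\Psi_l=\Phi(\sigma+i\omega_l)^m,\qquad h=4m/\sigma\le4.$$

By Chernoff's bound, the mass of $\chi_m$ outside $[h/32,h]$ is at most $(e^{7/8}/8)^m+(4e^{-3})^m\le2^{-m}$. For $0\le\tau\le h/32$, formula (3.1) then gives $\|\Psi_l^3b\|\le K\|S(\tau)\Psi_l^2b\|+K2^{-m}$. Hence

$$\|S(\tau)\Psi_l^2b\|\ge\frac{\sigma\varepsilon}{2K}\qquad(0\le\tau\le h/32).\tag{3.7}$$

*Step 1: one burst.* Let $a_1,\dots,a_N$ be independent and uniform in the unit disc, and set

$$f_a(s)=\frac{\chi_m(s)}{\sigma\sqrt{2Nm}}\operatorname{Re}\sum_la_le^{-i\omega_ls}.$$

By Hoeffding's inequality, $\mathbb P(|f_a(s)|>1)\le2e^{-m}$ for each $s$. Let $\tilde f_a(s)=f_a(s)$ if $s<h$ and $|f_a(s)|\le1$, and let $\tilde f_a(s)=0$ otherwise. Then

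$$\mathbb E\|f_a-\tilde f_a\|_{L^1}\le C\sqrt N\,2^{-m}\le C\varepsilon^5 .$$

Call $a$ *good* if this norm is at most $\varepsilon^4$, an event of probability at least $1/2$. For good $a$,

$$\int_0^hS(s)b\,\tilde f_a(s)\,ds=\frac1{2\sigma\sqrt{2Nm}}\sum_l\big(a_l\Psi_l+\bar a_l\Phi(\sigma-i\omega_l)^m\big)b+O(\varepsilon^4).\tag{3.8}$$

*Step 2: the random control.* Let $q=\lfloor4/h\rfloor$, and let $a^1,\dots,a^q$ be independent copies of $a$, each conditioned to be good. Define $w(jh-s)=\tilde f_{a^j}(s)$ for $0\le s<h$ and $1\le j\le q$, and $w=0$ after time $qh$. The control $u(t)=e^{\mu(t-4)}w(t)$ is admissible, and $Y(t)=e^{\mu(4-t)}y(t,u)$ solves $Y'=(A-\mu)Y+bw$. We will apply lemma 2.2 with

$$I=\bigcup_{j=1}^q[jh,jh+h/32],\qquad r=\vartheta\varepsilon/\sqrt L,$$

where $\vartheta$ is a small constant. Note that $I\subset[0,5]$ and $|I|\ge1/16$.

Fix $t_0=jh+\tau\in I$. Condition on all bursts except the $j$–th, and write $a=a^j$. Let $\phi_l$ be the unit vector in the direction of $S(\tau)\Psi_l^2b$. By (3.3), (3.7) and (3.8),

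$$\langle\Psi_lY(t_0),\phi_l\rangle=x_l+c_la_l+O(\varepsilon^4),\qquad c_l\ge\frac{c\,\varepsilon}{\sqrt{NL}},\tag{3.9}$$

where $x_l$ depends only on the other bursts. Since $N\le C\varepsilon^{-2}$, we have $\varepsilon^4=o(c_l)$.

The operator $(A-\mu-i\omega_l)\Psi_l$ equals $\sigma(\Phi^m-\Phi^{m-1})$, evaluated at $\sigma+i\omega_l$. Hence $e^{-i\omega_lt}\Psi_lY(t)$ is Lipschitz with constant $C\sigma\le C/\varepsilon$. It follows that

$$|\langle\Psi_lY(t),\phi_l\rangle|=|x_l+c_la_l|+O(\varepsilon^4)\qquad\text{for }|t-t_0|\le\varepsilon^5 .\tag{3.10}$$

*Step 3: the probability of a hit.* Suppose that $\|y(t,u)-\zeta\|\le r$ for some such $t$. Then $\|\zeta\|\le C$, and $\|Y(t)-\zeta_0\|\le Cr$ with $\zeta_0=e^{\mu(4-t_0)}\zeta$. By (3.4), at least half of the indices $l$ satisfy $\|\Psi_l(Y(t)-\zeta_0)\|\le Cr/\sqrt N$. For these indices, (3.9) and (3.10) give

$$\Big|\,|x_l+c_la_l|-|\langle\Psi_l\zeta_0,\phi_l\rangle|\,\Big|\le C\vartheta c_l .$$

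This confines $a_l$ to an annulus of width $C\vartheta$ which does not depend on $a$ or $t$. Such an annulus meets the unit disc in a set of area at most $C\vartheta$. Conditioning on goodness at most doubles probabilities, so our event has probability at most

$$2\cdot2^N(C\vartheta)^{N/2}\le2e^{-N}$$

if $\vartheta$ is small enough.

Finally, $C\varepsilon^{-5}$ choices of $t_0$ suffice to cover $I$. Lemma 2.2 applies with $\delta=C\varepsilon^{-5}e^{-N}$ and accuracy $c\varepsilon/\sqrt L$. ■

**Proof of theorem 3.1:** The two propositions give

$$n(CL^4\varepsilon)\le CL^3\big(\ln Q(c\varepsilon/\sqrt L)+L\big).$$

Replacing $\varepsilon$ by $C\varepsilon\sqrt L$, we obtain the left inequality in (1.2).

For the right inequality, (2.1) provides a subspace $H_n$ of dimension $n(\varepsilon)$ with $\Delta(H_n)\le\varepsilon$. Up to time $L/\lambda$ all trajectories stay in a ball of radius $\varepsilon^{-C}$. An $\varepsilon$–net $\mathcal N$ of the corresponding ball of $H_n$ satisfies $\Delta(\mathcal N)\le C\varepsilon$, and can be chosen with $\ln|\mathcal N|\le CLn(\varepsilon)$. Now apply lemma 2.1. ■

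## 4 The Worst Case

The modulus in theorem 3.4 of [7], which we write as $\varpi$, and the order $\Lambda$ that we will obtain are:

$$\varpi(\xi)=\begin{cases}\xi\\ \xi\ln(1/\xi)\\ \xi^{\lambda/\lambda'}\end{cases}\qquad\Lambda(\varepsilon)=\begin{cases}\varepsilon^{-2}&\text{if }\lambda'<\lambda\\ \varepsilon^{-2}L^2&\text{if }\lambda'=\lambda\\ \varepsilon^{-2\lambda'/\lambda}&\text{if }\lambda'>\lambda.\end{cases}$$

Thus $\varpi(\xi)\asymp\varepsilon$ if and only if $\xi^{-2}\asymp\Lambda(\varepsilon)$.

**Theorem 4.1** *Assume (h1). Then $\ln Q(\varepsilon)\le C\Lambda(\varepsilon)$. If $\lambda'<\lambda$, then also $n(\varepsilon)\le C\varepsilon^{-2}$.*

**Proof:** Let $X$ be the isonormal Gaussian process on $H$. Sudakov's inequality ([9], theorem 3.18) states that a finite $r$–separated set $E$ satisfies $r\sqrt{\ln|E|}\le C\,\mathbb E\max_EX$. If $E$ consists of states reachable by time $j$, then

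$$\mathbb E\max_EX\le\int_0^j\mathbb E|X(T(s)b)|\,ds\le h_j:=K\int_0^je^{\lambda's}ds .$$

Hence the set of these states has a $\xi h_j$–net with at most $\exp(C\xi^{-2})$ points. Let $\mathcal N$ be the union of these nets over the integers $1\le j\le\lceil\lambda^{-1}\ln(1/\xi)\rceil$. Then

$$\Delta(\mathcal N)\le\int_0^\infty e^{-\lambda t}\min[1,\xi h_{\lceil t\rceil}]\,dt+\xi/\lambda\le C\varpi(\xi),$$

and lemma 2.1 gives the first claim.

Now let $\lambda'<\lambda$ and $k(t)=e^{\kappa t/2}S(t)b$, so that $\|k\|_{L^2}^2\le K^2/\kappa$. Given $\omega_1,\dots,\omega_j$, let $k_j$ be the orthogonal projection of $k$, in $L^2([0,+\infty[;H)$, on the functions $\sum_{l\le j,\pm}x_l^\pm e^{(-\kappa/2\pm i\omega_l)t}$ with arbitrary vectors $x_l^\pm$. Let $F_j$ be the Laplace transform of $e^{-\kappa t/2}k_j$. It is rational of degree at most $2j$, with poles on $\operatorname{Re}s=-\kappa$.

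Choose $\omega_{j+1}$ to maximize

$$\|R(i\omega)b-F_j(i\omega)\|=\Big\|\int_0^\infty e^{-(\kappa/2+i\omega)t}(k-k_j)\,dt\Big\|,$$

and call the maximum $\eta_j$. At $\omega=\omega_{j+1}$ we may replace $k$ by $k_{j+1}$ in the integral, so $\kappa\eta_j^2\le\|k_{j+1}-k_j\|_{L^2}^2$. These increments are orthogonal, hence $\sum_j\eta_j^2\le K^2/\kappa^2$. For every $d$, some $j<d$ therefore has $\eta_j\le K/(\kappa\sqrt d)$, and lemma 2.3 applies. ■

To show that these bounds are sharp, regard complex $\ell^2$ as a real Hilbert space, and consider

$$y_k'=(\lambda'+ik)y_k+b_ku\qquad(k\ge1).\tag{4.1}$$

For $\lambda'=0$ and real $b_k$, this is the Dirichlet wave equation on $]0,\pi[$ in the energy norm. Indeed, one takes $y_k=w_k'+ikw_k$, where $w_k$ are the sine coefficients of the displacement.

**Theorem 4.2** *For every small $\varepsilon$ there is a unit vector $b$ such that the system (4.1) satisfies $n(\varepsilon)\ge c\Lambda(\varepsilon)$ and $\ln Q(\varepsilon)\ge c\Lambda(\varepsilon)$.*

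**Proof:** Let $d$ be large, and put $b_k=\xi=d^{-1/2}$ for $k\le d$ and $b_k=0$ otherwise. Let $I=[2\pi,2\pi+\tau]$, with $\tau=1$ if $\lambda'<\lambda$ and $\tau=\ln(1/\xi)/\lambda'$ otherwise. The function $\rho(t)=\xi e^{\lambda'(t-2\pi)}$ satisfies $\rho\le1$ on $I$ and

$$\int_Ie^{-\lambda t}\rho(t)\,dt\ge c\varpi(\xi).$$

Given $|f|\le1$, take $u(s)=e^{\lambda'(s-2\pi)}f(s)$ on $[0,2\pi]$ and $u=0$ afterwards. For $t\in I$ and $k\le d$,

$$y_k(t)=\rho(t)e^{ikt}\hat f(k),\qquad\hat f(k)=\int_0^{2\pi}e^{-iks}f(s)\,ds .$$

The choices $f=\cos ks$ and $f=\sin ks$, for $k\le d$, give at each time $2d$ orthogonal states of norm $\pi\rho(t)$. If $\dim H_n\le d$, the squares of their relative distances from $H_n$ have mean at least $1/2$. So the mean of $\min[1,\operatorname{dist}(y(t),H_n)]$ is at least $\rho(t)/2$, and $\Delta(H_n)\ge c\varpi(\xi)$. By (2.1), $n(c\varpi(\xi))>d$ with a smaller $c$.

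Next let $f$ be constant on $2d+1$ equal intervals, with a vector $a$ of values uniformly distributed in $[-1,1]^{2d+1}$. The discrete Parseval identity gives

$$\sum_{|k|\le d}|\hat f(k)|^2\ge\frac{16|a|^2}{2d+1}.$$

Suppose that $(\hat f(k))_{1\le k\le d}$ lies in a given ball of radius $2\vartheta$, and $\hat f(0)$ in a given interval of length $\vartheta$. Then $a$ lies in a fixed ball of radius $C\vartheta\sqrt d$, which has probability at most $(C\vartheta)^{2d+1}$. Summing over $C/\vartheta$ intervals and fixing $\vartheta$ small, we get

$$\mathbb P\big(\|y(t)-\zeta\|\le2\vartheta\rho(t)\big)\le e^{-d}\qquad(t\in I,\ \zeta\in H).$$

Since $\|y'\|\le Cd\rho$ on $I$, a time grid of step $c/d$ shows that lemma 2.2 applies with $r=\vartheta\rho$ and $\delta=Cd\tau e^{-d}$. Hence $\ln Q(c\varpi(\xi))\ge d/2$. It remains to take for $d$ a small multiple of $\Lambda(\varepsilon)$. ■

## 5 The Parabolic Case

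Let $A$ be self–adjoint and nonpositive, so that $K=1$, $\lambda'=0$ and $\mu=\lambda/2$. Let $\beta$ be the spectral measure of $-A$ associated with $b$. We assume that for some $\alpha\ge1$

$$\beta\big([x,\,x+x/\ln^2x]\big)=x^{2-2\alpha+o(1)}\qquad(x\to\infty).\tag{h2}$$

In this section constants may depend on the system.

**Theorem 5.1** *Let $A=A^*\le0$, and assume (h1b) and (h2). Then, as $\varepsilon\to0$,*

$$n(\varepsilon)\sim\frac{L^2}{\pi^2\alpha},\qquad\ln Q(\varepsilon)\sim\frac{L^3}{3\pi^2\alpha}.$$

*Without (h2), the right–hand sides with $\alpha=1$ are asymptotic upper bounds.*

Both bounds use the same nodes. Put $\gamma=1/(\pi^2\alpha)$ and $w(\tau)=L-\alpha\tau$, and define $\tau_0>\tau_1>\dots$ by $w(\tau_i)=\pi\sqrt{\alpha i}$. For a small fixed $\delta>0$, let $\mathcal I$ be the set of indices with $\tau_i\ge\delta L$ and $w(\tau_i)\ge\delta L$. Finally let

$$\ell(\tau)=\ln\coth(|\tau|/2),\qquad\text{so that}\qquad\int_R\ell=\pi^2/2 .$$

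**Lemma 5.2** *i) Uniformly for $\tau\ge\ln\mu$,*

$$\sum_{\tau_i\ge-2\sqrt L}\ell(\tau-\tau_i)\ge w(\tau)-o(L).$$

*ii) If $|\tau_i'-\tau_i|\le(\delta L)^{-2}$ for all $i\in\mathcal I$, then uniformly*

$$\sum_{k\in\mathcal I,\,k\ne i}\ell(\tau_i'-\tau_k')\le w(\tau_i)+o(L)\qquad(i\in\mathcal I).$$

**Proof:** We have $\tau_i-\tau_{i+1}=\pi^2/(w(\tau_i)+w(\tau_{i+1}))$. If $w(\tau)\ge\delta L$, the gaps within distance $\sqrt L$ of $\tau$ are thus $(1+o(1))\pi^2/(2w(\tau))$. The perturbation in ii) does not affect this estimate.

The function $\ell$ decreases in $|\tau|$. If $h$ is the largest of these gaps, the sum in i) is at least $h^{-1}\int_{h\le|x|\le\sqrt L}\ell=(1-o(1))w(\tau)$. If instead $w(\tau)<\delta L$, the sum is trivially at least $w(\tau)-\delta L$. Since $\delta$ is arbitrary, i) follows.

In ii), the nodes within distance $\sqrt L$ contribute at most $h^{-1}\int_R\ell$, where $h$ is now the smallest gap. The others contribute $O(L^2\ell(\sqrt L))=o(1)$. ■

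**Proof of theorem 5.1:**

*Step 1: upper bound for $n$.* Let

$$\theta(x)=\prod_{\tau_i\ge-2\sqrt L}\frac{x-e^{\tau_i}}{x+e^{\tau_i}},\qquad F(s)=R(s)\Big(b-\frac{\theta(\mu-A)b}{\theta(-s)}\Big).$$

The product has $(\gamma+o(1))L^2$ factors. Since $1-\theta(x)/\theta(-s)$ vanishes at $s=-x$, the function $F$ has the form required in lemma 2.3, with the real denominator $\prod(s+e^{\tau_i})$. On the imaginary axis $|\theta(-s)|=1$, so

$$\|R(s)b-F(s)\|^2\le\int\frac{\theta(\mu+x)^2}{(\mu+x)^2}\,d\beta(x).$$

By (h2), the set where $j\le\ln(\mu+x)\le j+1$ has measure at most $Ce^{(2-2\alpha)j+o(j)}$. For $\alpha=1$ this holds without (h2). On this set lemma 5.2 gives $|\theta(\mu+x)|\le\exp(-w(j)_++o(L))$. Summing over $j$, we bound the integral by $e^{-2L+o(L)}$. Lemma 2.3 now yields

$$n(\varepsilon)\le(\gamma+o(1))L^2.\tag{5.1}$$

*Step 2: upper bound for $Q$.* Let $q=\lceil\sqrt L\rceil$ and $\varepsilon_j=e^{-jL/q}$ for $0\le j\le q$. Let $E_0=\{0\}$. For $j\ge1$, use (2.1) to choose a subspace $E_j$ of dimension $n(\varepsilon_j)$ with $\Delta(E_j)\le\varepsilon_j$. Define the norm

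$$|y|_*=\max_j\ \operatorname{dist}(y,E_j)/\varepsilon_j .$$

By projecting on $E_j$, we see that the part of its unit ball inside a ball of $H$ of radius $2\varepsilon_{j-1}$ is covered by $(5e^{L/q})^{n(\varepsilon_j)}$ balls of radius $2\varepsilon_j$. Iterating, we obtain a $2\varepsilon$–net $\mathcal N_0$ of this unit ball.

For $t\le L/\lambda$ we have $\|y(t)\|\le CL$. Hence $|y(t)|_*\le CL/\varepsilon$ and

$$\int_0^{L/\lambda}e^{-\lambda t}|y(t)|_*\,dt\le CqL .$$

At these times the set $\mathcal N=\bigcup_{0\le i\le CL}2^i\mathcal N_0$ is within $4\varepsilon\max[1,|y(t)|_*]$ of $y(t)$. So $\Delta(\mathcal N)\le CL^2\varepsilon$, and lemma 2.1 gives

$$\ln Q(CL^2\varepsilon)\le\Big(\frac Lq+\ln5\Big)\sum_{j=1}^qn(\varepsilon_j)+CL.\tag{5.2}$$

Together with (5.1), this proves $\ln Q(\varepsilon)\le(\gamma/3+o(1))L^3$.

*Step 3: a random control.* Let $Z$ be the centred stationary real Gaussian process whose spectral density with respect to $d\omega/2\pi$ is

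$$p(\omega)=|1+i\omega|^{-1}|1+i\varepsilon\omega|^{-4}.$$

Then $\mathbb EZ^2\le CL$ and $\mathbb E(Z')^2\le C\varepsilon^{-2}$. On an interval of length $\varepsilon^2$ in $[0,2]$, the oscillation of $Z$ is at most $\varepsilon\|Z'\|_{L^2(0,2)}$. A union bound on a grid therefore gives $\sup_{[0,2]}|Z|\le C_1L$ with probability at least $3/4$.

The windows $W_i=[e^{\tau_i},e^{\tau_i}(1+\tau_i^{-2})]$, for $i\in\mathcal I$, are disjoint and lie in $[\varepsilon^{-\delta},\varepsilon^{-1}]$. Let $P$ be the spectral projection of $-A$ on their union, and consider the stationary Gaussian process

$$Y(t)=\int_0^\infty T(s)Pb\,Z(t-s)\,ds .$$

We have $\mathbb E\|Y(0)\|=o(1)$. So the event that $\sup_{[0,2]}|Z|\le C_1L$ and $\|Y(0)\|\le1$ has probability at least $1/2$. Condition on it, and take $u=Z/(C_1L)$ on $[0,2]$ and $u=0$ afterwards. For $1\le t\le2$,

$$\|C_1L\,Py(t,u)-Y(t)\|=\|T(t)Y(0)\|\le\varepsilon/4.\tag{5.3}$$

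Let $\Sigma$ be the covariance of $Y(t)$ before conditioning. For every $\zeta$,

$$\mathbb P(\|Y(t)-\zeta\|\le\varepsilon)\le e^{1/2}\,\mathbb E\,e^{-\|Y(t)-\zeta\|^2/2\varepsilon^2}\le e^{1/2}\det(1+\varepsilon^{-2}\Sigma)^{-1/2}.\tag{5.4}$$

*Step 4: the determinant.* In the spectral representation, $\Sigma$ is the integral operator on $L^2(\bigcup W_i,\beta)$ with kernel

$$\mathcal K(x,x')=\frac1{2\pi}\int_R\frac{p(\omega)\,d\omega}{(x+i\omega)(x'-i\omega)} .$$

Take $x_j\in W_j$ for $j\in\mathcal I$. Then $\det\mathcal K(x_j,x_k)$ is the product of two factors. The first is the Cauchy determinant

$$\det\frac1{x_j+x_k}=\prod_j\frac1{2x_j}\ \exp\Big(-\sum_j\sum_{k\ne j}\ell(\ln x_j-\ln x_k)\Big).$$

The second is the determinant of multiplication by $p$, compressed to the span of the functions $(x_j+i\omega)^{-1}$ in $L^2(d\omega/2\pi)$.

Let $e_j$ be an orthonormal eigenbasis of this compression. The sum $\sum|e_j(\omega)|^2$ is the same for all orthonormal bases of the span. For the Takenaka–Malmquist basis it equals $\sum2x_j/(x_j^2+\omega^2)$. By Jensen's inequality and Poisson's formula, the logarithm of the second factor is at least

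$$\sum_j\int|e_j|^2\ln p\,\frac{d\omega}{2\pi}=-\sum_j\big[\ln(1+x_j)+4\ln(1+\varepsilon x_j)\big]\ge-\sum_j(\tau_j+C).$$

With lemma 5.2 we obtain

$$\ln\det\mathcal K(x_j,x_k)\ge-\sum_j\big(2\tau_j+w(\tau_j)+o(L)\big).$$

All integrands in the Fredholm expansion of $\det(1+\varepsilon^{-2}\Sigma)$ are nonnegative. Keep only the term of order $|\mathcal I|$, and in it only the configurations with one point in each window. Since $\ln\beta(W_j)=(2-2\alpha)\tau_j+o(L)$, we get

$$\ln\det(1+\varepsilon^{-2}\Sigma)\ge\sum_{j\in\mathcal I}\big(2L-2\alpha\tau_j-w(\tau_j)-o(L)\big)=\sum_{j\in\mathcal I}\pi\sqrt{\alpha j}-o(L^3).$$

The set $\mathcal I$ contains all but $O(\delta L^2)$ of the integers in $[0,\gamma L^2]$. So the right–hand side is at least $(2\gamma/3-C\delta-o(1))L^3$.

*Step 5: conclusion.* In the spectral representation $|y(t,u)(x)|\le1/x$. Hence $\|Ay\|\le1$, and trajectories are Lipschitz with constant $2$. Put $r=\varepsilon/(4C_1L)$, and use (5.3) and (5.4) on a grid of step $r$ in $I=[1,2]$. Lemma 2.2 gives

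$$\ln Q(c\varepsilon/L)\ge(\gamma/3-C\delta-o(1))L^3.$$

Since $\delta$ is arbitrary, $\ln Q(\varepsilon)\sim\gamma L^3/3$.

Finally, suppose that $n(\varepsilon)\le\gamma\vartheta^2L^2$ along a sequence $\varepsilon\to0$, for some $\vartheta<1$. Since $n(\varepsilon_j)\le n(\varepsilon)$, the bounds (5.1) and (5.2) would give

$$\ln Q(CL^2\varepsilon)\le\Big(\gamma\int_0^1\min[s,\vartheta]^2ds+o(1)\Big)L^3.$$

The integral is less than $1/3$, which contradicts the asymptotics of $\ln Q$. ■

## 6 Final Remarks and Examples

Our lower bounds cover all the schemes of [7], since they impose no stability or consistency. The schemes in our upper bounds are built from $A$ and $b$ for the initial state $0$, and we do not claim that they are stable in the sense of Lax. They do approximate every trajectory in discounted mean, by the proof of lemma 2.3. Their optimal controls are therefore nearly optimal for (1.1), with at most twice that mean error.

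The quantity $Q$ counts evaluations of $g$ only, so the upper bounds do not estimate arithmetic work. The lower bounds use nonconvex costs, and say nothing about convex problems. For $\lambda'\ge\lambda$ we have determined the worst–case order of $\ln Q$, but only a lower bound for $n$.

Theorem 5.1 shows that the factor $L$ on the right of (1.2) cannot be removed. We do not know the best powers of $L$ on the left.

**Example 1** *The Heat Equation with a Uniform Source*

Let $A$ be the Dirichlet Laplacian on $]0,\pi[^D$, and let $b$ be the constant function of norm one. Then $\beta$ is the law of $k_1^2+\dots+k_D^2$, where the $k_i$ are independent and take each odd value $k$ with probability $8/(\pi k)^2$. Hence $\beta([x,+\infty[)\le Cx^{-1/2}$. Taking $k_2=\dots=k_D=1$, we see that the window in (h2) has measure at least $cx^{-1/2}/\ln^2x$. So $\alpha=5/4$, and in every space dimension

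$$n(\varepsilon)\sim\frac4{5\pi^2}\ln^2\frac1\varepsilon,\qquad\ln Q(\varepsilon)\sim\frac4{15\pi^2}\ln^3\frac1\varepsilon .$$

**Example 2** *The Wave Equation with a Fixed Actuator*

Theorem 4.1 applies to the wave and transport equations in examples 3 and 4 of [7], with zero initial state. It gives schemes with error $Cn^{-1/2}$ for every actuator in $L^2$, in any space dimension.

Consider now (4.1) with $\lambda'=0$ and $b_k=ck^{-1/p}$, where $0<p<2$. By Parseval's identity, dropping the modes $k>d$ changes $y(t)$ by at most $C(1+t)b_d$. The orthogonality argument of theorem 4.2 shows that every scheme of dimension $d$ has error at least $cb_d$. Together with theorem 3.1, this gives

$$n(\varepsilon)\asymp\varepsilon^{-p},\qquad\ln Q(\varepsilon)=\varepsilon^{-p+o(1)}.$$

Thus every exponent between $0$ and $2$ occurs for a vibrating string with one fixed actuator.

## References

[1] A. Alla, M. Falcone and S. Volkwein. Error analysis for POD approximations of infinite horizon problems via the dynamic programming approach, *SIAM J. Control Optim.*, **55** (2017), 3091–3115.

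[2] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.*, **38** (2017), 1227–1248.

[3] M.D. Chekroun, A. Kröner and H. Liu. Galerkin approximations of nonlinear optimal control problems in Hilbert spaces, arXiv:1704.00427 (2017).

[4] C.-S. Chow and J.N. Tsitsiklis. The complexity of dynamic programming, *J. Complexity*, **5** (1989), 466–488.

[5] R.A. DeVore and V.N. Temlyakov. Some remarks on greedy algorithms, *Adv. Comput. Math.*, **5** (1996), 173–187.

[6] E.M. Dyn'kin. The pseudoanalytic extension, *J. Anal. Math.*, **60** (1993), 45–70.

[7] R. Ferretti. Internal approximation schemes for optimal control problems in Hilbert spaces, *J. Math. Systems Estim. Control*, **7** (1997), 1–25.

[8] K. Kunisch, S. Volkwein and L. Xie. HJB–POD–based feedback design for the optimal control of evolution problems, *SIAM J. Appl. Dyn. Syst.*, **3** (2004), 701–722.

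[9] M. Ledoux and M. Talagrand. Probability in Banach Spaces. Berlin: Springer–Verlag, 1991.

[10] A.S. Nemirovsky and D.B. Yudin. Problem Complexity and Method Efficiency in Optimization. New York: Wiley, 1983.

[11] E. Novak. Deterministic and Stochastic Error Bounds in Numerical Analysis. Berlin: Springer–Verlag, 1988.

[12] M.R. Opmeer. Decay of Hankel singular values of analytic control systems, *Systems Control Lett.*, **59** (2010), 635–638.

[13] V.V. Peller. Hankel Operators and Their Applications. New York: Springer–Verlag, 2003.

[14] L.N. Trefethen, Y. Nakatsukasa and J.A.C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs, *Numer. Math.*, **147** (2021), 227–254.

[15] B. Unger and S. Gugercin. Kolmogorov $n$–widths for linear dynamical systems, arXiv:1806.09880 (2018).

[16] The cost of solving a discounted Bellman equation at one state, preprint, arXiv:2612.24076 (2026).
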